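# Optimal approximation factors for k-center problems with minimum coverage, and an extension to outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim, Rodrigues, Wang and Xu introduced two metric $k$-center problems and a $k$-supplier problem in which every center must cover at least $q$ clients. When centers carry both weights and costs, their approximation factors are $2\beta+1$ or $3\beta+1$, where $\beta$ is the ratio of the largest to the smallest weight. We obtain factor 3 for all three problems, which is optimal unless $\mathcal P=\mathcal{NP}$. With weights and unit costs, we show that the optimal factor for the two center problems is $\min\{3,2\beta\}$, under the same assumption. We then allow a given number of clients to remain uncovered. For unit costs, the optimal factors do not change. For arbitrary weights and costs, we give a 5-approximation that exceeds neither the budget nor the number of outliers. We do not know whether this last factor is optimal.

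*Keywords:* Approximation algorithm; $k$-center problem; Minimum coverage; Outliers

## 1. Introduction

In the $k$-center problem we are given a finite metric space $(V,d)$ and an integer $k$, and we have to solve

$$\min_{U\subseteq V,\ |U|\le k}\ \max_{u\in V}\ \min_{v\in U} d(u,v).$$

For example, $U$ may be a set of ambulance depots, chosen so that no neighborhood is far from all of them.

A $\rho$-approximation algorithm runs in polynomial time and returns a feasible solution of value at most $\rho$ times the optimum. Hochbaum and Shmoys [10] gave factor 2 for $k$-center, and factor 3 for its versions with costs and with suppliers. All three factors are optimal unless $\mathcal P=\mathcal{NP}$ [7,10,11].

Lim, Rodrigues, Wang and Xu [13] added the requirement that every center cover at least $q$ clients. To state their problems together, let $S\subseteq V$ be the *sites* at which centers may be opened, and let $D\subseteq V$ be the *demands*. A site $v$ has a weight $w(v)>0$ and a cost $c(v)\ge0$. The weighted distance from $u$ to $v$ is $w(v)d(u,v)$, so $1/w(v)$ can be read as the speed of the vehicles based at $v$. Let $w_q(X,v)$ be the $q$th smallest weighted distance from a vertex of $X$ to $v$, with $w_0=0$. The objective is

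$$\min_{U\subseteq S,\ c(U)\le k}\ \max\Big(\max_{u\in D}\min_{v\in U}w(v)d(u,v),\ \max_{v\in U}w_q(X,v)\Big).$$

There are three variants.

- In the *$q$-all-coverage $k$-center problem*, $S=D=X=V$.
- In the *$q$-coverage $k$-center problem*, $S=D=V$ and $X=V\setminus U$.
- In the *$q$-coverage $k$-supplier problem*, $S$ and $D$ partition $V$, and $X=D$.

The basic case has unit weights and unit costs. With unit costs we take $k$ to be an integer. We also study each variant with $z$ *outliers*, where a solution may omit any $z$ demands from the maximum over $u\in D$. The problems of [13] have $z=0$.

Let $\beta$ be the ratio of the largest to the smallest weight. The basic cases were settled in [13], but the factors given there for weights together with costs grow linearly in $\beta$. With weights alone, the two center problems were left between 2 and 3, and between 2 and 4. We know of no published improvement of these bounds.

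Later work treats neighboring models. Gørtz [9] studied minimum coverage for asymmetric distances. Ahmadian and Swamy [1] required each center to have a minimum number of clients of its own. For unit weights and costs they obtained factor 3, and factor 5 with outliers. Outliers were introduced by Charikar et al. [5]. For equal weights and $q=0$, factor 2 is known for $k$-center with outliers [3], and factor 3 when costs are added [4]. The weights considered here belong to the sites. This separates our problems from the one with weights on clients [14], and from non-uniform $k$-center [3], where prescribed radii may be placed at any vertices.

Throughout, $n=|V|$, all data are rational, the instance is feasible, and $z<|D|$. The optimal value $OPT$ is one of the at most $n^2$ *candidate values* $w(v)d(u,v)$. For a candidate value $R$, put

$$r_v=R/w(v),\qquad B_v^t=\{u\in D: d(u,v)\le t\,r_v\},\qquad B_v=B_v^1 .$$

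We call $B_v$ the *ball* of $v$. For a set $Q$ of sites, $B(Q)$ and $B^t(Q)$ denote the corresponding unions. Fix a linear order $\prec$ on the sites in which $r_v$ is non-decreasing. By the triangle inequality,

$$u\preceq v\ \text{ and }\ B_u\cap B_v\ne\emptyset\quad\Longrightarrow\quad B_u^t\subseteq B_v^{t+2}. \tag{1}$$

Let $\ell=q+1$ in the $q$-coverage $k$-center problem, and $\ell=\max\{q,1\}$ in the other two. The set of *eligible* sites is $F=\{v\in S:|B_v|\ge\ell\}$. We use two notions.

- A *cover* is a set $C\subseteq F$ with $c(C)\le k$ and $|D\setminus B(C)|\le z$.
- A *$t$-packing* is a set $U\subseteq F$ with pairwise disjoint balls, $c(U)\le k$ and $|D\setminus B^t(U)|\le z$.

Our methods build on several known ideas. The factor 3 without outliers comes from the dual ascent and pruning routine of Charikar and Panigrahy [6] for the sum of radii. Ahmadian and Swamy [1] combined that routine with lower bounds for the same objective, by admitting only balls with enough clients. We apply it at a fixed threshold, with the given costs. The lower bounds are reductions from a theorem of Chuzhoy et al. [7]. The main technical work is the 5-approximation. It uses a modified form of dual ascent for partial covering [5,8], which eliminates a chosen class of balls while staying dual feasible for all balls. From Jia, Sheth and Svensson [12], who treat a single radius, we take the idea of gaining coverage by enlarging a few guessed balls and handling the dense balls by dynamic programming.

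Section 2 summarizes the results. Sections 3, 4 and 5 treat the three problems in turn, each with hardness first and algorithms second. Section 6 concludes, and Appendix A contains the hardness proofs.

## 2. Main results

Table 1 gives the factors for the problems of [13]. Unless $\mathcal P=\mathcal{NP}$, every entry is optimal, for every fixed $q$ and every fixed rational bound $\beta\ge1$ on the weight ratio. In particular, the dependence on $\beta$ disappears from the last column. With weights alone, the two center problems become harder as $\beta$ grows from 1 to $3/2$, and no harder after that.

**Table 1.** Optimal approximation factors without outliers. Brackets show the factors of [13] where they differ.

| | Basic | Weights | Costs | Weights + costs |
|---|---|---|---|---|
| $q$-All-coverage $k$-center | 2 | $\min\{3,2\beta\}$ $\;[3]$ | 3 | $3$ $\;[2\beta+1]$ |
| $q$-Coverage $k$-center | 2 | $\min\{3,2\beta\}$ $\;[4]$ | $3$ $\;[4]$ | $3$ $\;[3\beta+1]$ |
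| $q$-Coverage $k$-supplier | 3 | 3 | 3 | $3$ $\;[2\beta+1]$ |

Table 2 gives the factors with outliers. In all our algorithms, $q$, $k$ and $z$ are part of the input, and weights and costs may be written in binary.

**Table 2.** Approximation factors with $z$ outliers.

| | Weights | Weights + costs | Weights + costs, spending $(1+\varepsilon)k$ |
|---|---|---|---|
| Both center problems | $\min\{3,2\beta\}^{a}$ | 5 | $3^{b}$ |
| Supplier problem | $3^{a}$ | 5 | $3^{b}$ |

$^a$ Optimal unless $\mathcal P=\mathcal{NP}$.
$^b$ For fixed $\varepsilon>0$, measured against the optimum for budget $k$.

## 3. q-All-coverage k-center problems

We begin with the lower bounds.

**Theorem 1.** *Fix an integer $q\ge0$, a rational $\beta\ge1$ and $\varepsilon>0$. Unless $\mathcal P=\mathcal{NP}$, the $q$-all-coverage $k$-center problem without outliers has*

1. *no $(\min\{3,2\beta\}-\varepsilon)$-approximation for unit costs and weights in $\{1,\beta\}$;*
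2. *no $(3-\varepsilon)$-approximation for unit weights and arbitrary costs.*

**Proof.** See Appendix A. □

If $R\ge OPT$, an optimal solution is a cover. Conversely, for $t\ge1$ a $t$-packing is a solution of value at most $tR$, since each of its balls contains at least $q$ vertices. Unless stated otherwise, we run an algorithm for every candidate value and keep the best solution found. It then suffices to analyze $R=OPT$.

In Sections 3.2 and 3.3, the passage from a cover to a packing uses only the triangle inequality and the fact that eligible balls are non-empty. It is therefore valid for all three problems.

### 3.1. Any q with weights

Suppose that all costs are 1. The factor 3 will follow from Theorems 3 and 4, so here we prove the factor $2\beta$. Without outliers, it can be obtained by ignoring the weights and using the basic algorithm of [13]. To allow outliers, we use the rounding of Chakrabarty, Goyal and Krishnaswamy [3], restricted to eligible sites.

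**Algorithm 1** (Weights, unit costs)

1. Find $x\in[0,1]^D$ and $y\in\mathbb R_{\ge0}^F$ with $\sum_v y_v\le k$, $\sum_u x_u\ge|D|-z$ and $x_u\le\sum_{v:\,u\in B_v}y_v$ for all $u$. Reject $R$ if there are none.
2. Let $\rho=\max_{v\in V} r_v$. While some vertex with $x_u>0$ is unassigned, choose such a vertex $u$ with largest $x_u$ as a *leader*. Assign to it the set $\Gamma_u$ of all unassigned vertices within distance $2\rho$ of $u$.
3. Return the $k$ leaders with largest $|\Gamma_u|$, or all leaders if there are fewer than $k$.

**Theorem 2.** *For unit costs and any $z$, Algorithm 1 is a $2\beta$-approximation for the weighted $q$-all-coverage $k$-center problem.*

**Proof.** A cover gives a solution to the system in Step 1. Leaders are more than $2\rho$ apart, so no ball contains two of them. Summing over the leaders, we get $\sum x_u\le k$. Each leader has the largest $x$-value in its set $\Gamma_u$, so also $\sum x_u|\Gamma_u|\ge|D|-z$. Since $0\le x_u\le1$, the sets $\Gamma_u$ of the returned leaders together contain at least $|D|-z$ vertices.

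A returned leader $u$ has $x_u>0$, so it lies in an eligible ball. This ball has at least $\ell$ vertices, all within distance $2\rho$ of $u$, and it contains no other leader. Finally, a distance of at most $2\rho$ gives a weighted distance of at most $2\beta R$. □

### 3.2. Any q with weights and costs

The factor $\beta$ in [13] arises when a center is moved to a cheap neighbor, whose weight may be large. We avoid such moves. Prices on the demands will control the cost, and conflicts will always be decided in favor of the larger radius.

A *price vector* is a function $a:D\to\mathbb Q_{\ge0}$ with $a(B_v)\le c(v)$ for all $v\in F$. For $v\in F$ and $Q\subseteq F$, define

$$c_a(v)=c(v)-a(B_v),\qquad T(a)=\{v\in F:c_a(v)=0\},\qquad \Phi(a,Q)=a(D)+c_a(Q).$$

The sites in $T(a)$ are *tight*. If $a'\ge a$ are price vectors, then $c_{a'}\le c_a$ and $T(a)\subseteq T(a')$.

**Algorithm 2** ($\mathrm{Prune}(a,Q)$)

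1. Scan $Q\cup T(a)$ in decreasing order of $\prec$. Keep a site if its ball is disjoint from the balls of all sites already kept.
2. Return the set $U$ of kept sites.

**Lemma 1.** *The balls of $U=\mathrm{Prune}(a,Q)$ are pairwise disjoint, $c(U)\le\Phi(a,Q)$, and $B^t(Q\cup T(a))\subseteq B^{t+2}(U)$ for all $t\ge1$.*

**Proof.** Disjointness holds by construction. It gives

$$c(U)=\sum_{v\in U}a(B_v)+c_a(U)\le a(D)+c_a(Q).$$

The ball of a discarded site meets the ball of a kept site that is larger in the order $\prec$. The last claim therefore follows from (1). □

Without outliers, it is enough to raise the prices one at a time, as in [2].

**Algorithm 3** (Weights and costs, $z=0$)

1. Reject $R$ if $B(F)\neq D$. Otherwise set $a=0$.
2. For each $u\in D$ in turn, increase $a(u)$ by $\min\{c_a(v):v\in F,\ u\in B_v\}$.
3. Reject $R$ if $a(D)>k$. Otherwise return $\mathrm{Prune}(a,\emptyset)$.

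**Theorem 3.** *For arbitrary weights and costs and $z=0$, Algorithm 3 with binary search on $R$ is a 3-approximation for the $q$-all-coverage $k$-center problem. It uses $O(n^2\log n)$ arithmetic operations.*

**Proof.** Step 2 maintains a price vector and ends with $D=B(T(a))$. By Lemma 1, every returned set is a 3-packing. If a cover $C$ exists, then $B(F)=D$ and

$$a(D)\le\sum_{v\in C}a(B_v)\le c(C)\le k .$$

Hence no $R\ge OPT$ is rejected. Binary search finds an accepted candidate that is either the smallest one or follows a rejected one. This candidate is at most $OPT$. Sorting the candidates takes $O(n^2\log n)$ operations, and each of the $O(\log n)$ trials takes $O(n^2)$. □

### 3.3. Any q with weights, costs and outliers

With outliers, we do not know which demands should receive a price. The next procedure takes a price vector $a$, a set $O\subseteq D$ of *open* demands and a class $L\subseteq F$ of sites. It lists possible replacements for the part of an unknown cover that lies in $L$. Each round first finds the most economical site of $L$. It then raises prices only as far as the constraints of *all* sites permit.

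**Algorithm 4** ($\mathrm{Ascend}(a,O,L)$)

1. Set $a_0=a$, $O_0=O$ and $j=0$.
2. While $B(L)\cap O_j\neq\emptyset$, do the following.
   - Let $\lambda_j$ be the minimum of $c_{a_j}(v)/|B_v\cap O_j|$ over the $v\in L$ whose balls meet $O_j$. Let $f_j$ attain it, and put $A_j=B_{f_j}\cap O_j$.
   - Let $\theta_j$ be the minimum of $c_{a_j}(v)/|B_v\cap A_j|$ over the $v\in F$ whose balls meet $A_j$. Let $v_j$ attain it, and put $E_j=B_{v_j}\cap A_j$.
   - Set $a_{j+1}=a_j+\theta_j\mathbf 1_{E_j}$ and $O_{j+1}=O_j\setminus E_j$, and increase $j$ by one.
3. Return the list $(a_0,O_0),\dots,(a_J,O_J)$ of all pairs constructed.

Every $E_j$ is non-empty, so $J\le n$. Each round multiplies a common denominator of the prices and costs by at most $n$. The procedure thus runs in polynomial time.

**Lemma 2.** *Each $a_j$ is a price vector with $a_j\ge a$ and $O\setminus O_j\subseteq B(T(a_j))$. Moreover, let $C\subseteq F$ and an integer $s$ satisfy $|O\setminus B(C)|\le s$. Put $H=C\setminus L$, and let $h,\gamma\ge0$.*

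*(i) If $c(v)\le h$ for all $v\in L$, then some $j$ satisfies*
$$|O_j\setminus B(H)|\le s,\qquad \Phi(a_j,H)\le\Phi(a,C)+h,$$
*with the second inequality strict if $h>0$.*

*(ii) If $|B_v\cap O|\le\gamma$ for all $v\in L$, then some $j$ satisfies*
$$|O_j\setminus B(H)|\le s+\gamma,\qquad \Phi(a_j,H)\le\Phi(a,C).$$

**Proof.** In round $j$, the price of $B_v$ rises by at most $\theta_j|B_v\cap A_j|\le c_{a_j}(v)$. The site $v_j$ becomes tight, and $E_j\subseteq B_{v_j}$. This proves the first sentence.

The site $f_j$ takes part in the second minimum, so $\theta_j\le\lambda_j$. Hence, for $v\in L$,

$$c_{a_{j+1}}(v)\ge\lambda_j|B_v\cap O_j|-\theta_j|B_v\cap E_j|\ge\lambda_j|B_v\cap O_{j+1}|.$$

It follows that the numbers $\lambda_j$ are non-decreasing.

Put $W=O\setminus B(H)$ and $m_j=|O_j\setminus B(H)|$. Fix $j<J$ and let $y=a_j-a$. This vector is supported on $O\setminus O_j$. Its entries are at most $\lambda_j$, because each demand is raised at most once. Thus $\alpha=y+\lambda_j\mathbf 1_{O_j}$ also has entries at most $\lambda_j$. For $v\in L$ we have

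$$\alpha(B_v)\le y(B_v)+c_{a_j}(v)=c_a(v).$$

All but at most $s$ demands of $W$ lie in $B(C\cap L)$. Therefore

$$y(W)+\lambda_jm_j=\alpha(W)\le c_a(C\cap L)+\lambda_js .$$

We also have

$$\Phi(a_j,H)=\Phi(a,H)+y(D)-\sum_{v\in H}y(B_v)\le\Phi(a,H)+y(W).$$

Since $\Phi(a,C)=\Phi(a,H)+c_a(C\cap L)$, these two bounds give

$$\Phi(a_j,H)\le\Phi(a,C)-\lambda_j(m_j-s). \tag{2}$$

If $m_0\le s$, index 0 satisfies both (i) and (ii). Suppose that $m_0>s$. No ball of $L$ meets $O_J$, so $m_J\le s$. Choose $j<J$ with $m_j>s\ge m_{j+1}$. By (2), $\Phi(a_j,H)\le\Phi(a,C)-\lambda_j$.

For (ii), use index $j$, noting that $m_j\le m_{j+1}+|A_j|\le s+\gamma$.

For (i), use index $j+1$. Round $j$ increases $\Phi(\cdot,H)$ by at most $\theta_j|E_j|\le\lambda_j|A_j|$, and $\lambda_j|A_j|=c_{a_j}(f_j)\le h$. Hence

$$\Phi(a_{j+1},H)\le\Phi(a,C)+\lambda_j(|A_j|-1)\le\Phi(a,C)+\Big(1-\frac1{|A_j|}\Big)h. \qquad\square$$

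Part (i) already gives two entries of Table 2.

**Theorem 4.** *Consider the $q$-all-coverage $k$-center problem with arbitrary weights and any $z$.*

1. *For unit costs there is a 3-approximation.*
2. *For arbitrary costs and fixed $\varepsilon>0$, a solution of value at most $3\,OPT$ and cost at most $(1+\varepsilon)k$ can be found in polynomial time.*

**Proof.** Let $C$ be a cover. For part 1, run $\mathrm{Ascend}(0,D,F)$. By Lemma 2(i) with $h=1$, some $j$ has $|O_j|\le z$ and $\Phi(a_j,\emptyset)<k+1$. By Lemma 1, $\mathrm{Prune}(a_j,\emptyset)$ has fewer than $k+1$ sites and is a 3-packing. We try all $j$.

For part 2, let $L=\{v\in F:c(v)\le\varepsilon k\}$ and run $\mathrm{Ascend}(0,D,L)$. The set $H=C\setminus L$ has at most $1/\varepsilon$ sites, so we can try all possibilities for $H$ and $j$. By Lemma 2(i), one of them has $|O_j\setminus B(H)|\le z$ and $\Phi(a_j,H)\le(1+\varepsilon)k$. Then $\mathrm{Prune}(a_j,H)$ is a 3-packing for the budget $(1+\varepsilon)k$. □

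To keep the budget exactly, we use Lemma 2 twice. The first use eliminates the cheap balls, and we pay for its extra cost by dropping one redundant center. The second eliminates the balls with few open demands, and we make up for its extra outliers by enlarging two balls. The next lemma deals with the balls that remain. Write $N_v=B_v^3\setminus B_v$ for the *ring* of $v$. For $O\subseteq D$ and $g\ge0$, let

$$K(O,g)=\{v\in F:\ |B_v\cap O|>2g,\ \ |N_v\cap O|\le g\}.$$

**Lemma 3.** *Given a price vector $a$ and a set $O'\subseteq D$, consider the subsets $H'\subseteq K(O,g)$ with pairwise disjoint balls and $|O'\setminus B(H')|\le z$. In polynomial time we can find one that minimizes $c_a(H')$, or decide that there is none.*

**Proof.** For $u,v\in K(O,g)$, write $u\lhd v$ if $u\prec v$ and $B_u\cap B_v\neq\emptyset$. In that case $B_u\subseteq B_v^3$ by (1), so

$$|(B_u\setminus B_v)\cap O|\le g .$$

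If $u\lhd v\lhd v'$, then at most $2g$ demands of $B_u\cap O$ lie outside $B_{v'}$. So $B_u$ meets $B_{v'}$, and $u\lhd v'$. If $u\lhd v$ and $u\lhd v'$ with $v\ne v'$, then at most $2g$ demands of $B_u\cap O$ lie outside $B_v\cap B_{v'}$. So $B_v$ meets $B_{v'}$, and $v,v'$ are comparable under $\lhd$.

Thus $\lhd$ is a strict partial order in which the elements above any element form a chain. It is the descendant relation of a rooted forest. The subsets with pairwise disjoint balls are exactly the antichains of this forest.

For each node $v$ and each $m\in\{0,\dots,n\}$, compute the least $c_a$-cost of an antichain in the subtree of $v$ whose values $|B_u\cap O'|$ sum to $m$. Such an antichain is either $\{v\}$ or a union of possibly empty antichains in the subtrees of the children. The tables of the children can be combined one at a time, with $O(n^2)$ operations each. Combine the tables of the roots in the same way, and take the best entry with $m\ge|O'|-z$. □

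In the following algorithm, every combination of the indicated choices is tried. Each trial starts from the original set $F$.

**Algorithm 5** (Weights, costs and outliers)

1. Do one of the following.
   - Set $Q_1=\emptyset$, $a=0$ and $D_1=D$.
   - Choose sites $v^*\prec p$ in $F$ and set $Q_1=\{p\}$. Choose whether to delete from $F$ all sites $u\succ p$ whose balls meet $B_p$. Then choose $(a,D_1)$ from the list
   $$\mathrm{Ascend}\big(0,\ D\setminus(B_p\cup B_{v^*}),\ \{v\in F:c(v)\le c(v^*)\}\big).$$
2. Choose $Q_2\subseteq F$ with $|Q_2|\le2$, and $g\in\{0,\dots,n\}$. Set $D_2=D_1\setminus B^3(Q_2)$. Choose $(a',D_3)$ from the list
$$\mathrm{Ascend}\big(a,\ D_2,\ \{v\in F:|B_v\cap D_2|\le2g\}\big).$$
3. By Lemma 3, find a set $H'\subseteq K(D_2,g)$ with pairwise disjoint balls and $|D_3\setminus B(H')|\le z$ that minimizes $c_{a'}(H')$. Abandon the trial if there is none.
4. Compute $U=\mathrm{Prune}(a',Q_1\cup Q_2\cup H')$. Return $U$ if it is a 5-packing.

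**Theorem 5.** *For arbitrary weights and costs and any $z$, Algorithm 5 is a 5-approximation for the $q$-all-coverage $k$-center problem. Its solution costs at most $k$ and has at most $z$ outliers.*

**Proof.** There are polynomially many trials, and each takes polynomial time. Given a cover $C$, we exhibit a successful trial.

Call $p\in C$ a *peak* if $B_p$ meets no ball $B_u$ with $u\in C$ and $u\succ p$. Call $v\in C$ *redundant* if there is a *witness* $p\in C$ with $p\succ v$ such that

- (A) $B_v\cap B_p\neq\emptyset$, or
- (B) $p$ is a peak and $B_v\subseteq B_p^5$.

A site of $C$ that is not redundant is a peak.

*Step 1.* We make choices for which some set $H\subseteq C\setminus Q_1$ of non-redundant sites satisfies

$$|D_1\setminus B(H)|\le z,\qquad \Phi(a,H\cup Q_1)\le k. \tag{3}$$

If no site is redundant, take the first option and $H=C$.

Otherwise, let $v^*$ be a redundant site of largest cost, let $h=c(v^*)$, and let $p$ be its witness. If (A) holds, delete nothing. If only (B) holds, perform the deletion. This removes no site of $C$, because $p$ is a peak.

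Apply Lemma 2(i) to $C'=C\setminus\{p,v^*\}$ with $s=z$. The resulting set is $H=\{v\in C':c(v)>h\}$, and it contains no redundant site. Some listed pair $(a,D_1)$ has $|D_1\setminus B(H)|\le z$ and

$$\Phi(a,H)\le c(C')+h=c(C)-c(p).$$

Since $c_a(p)\le c(p)$, this gives (3).

Next we show that the sites of $H$ are well separated:

$$B_u^3\cap B_v=\emptyset\qquad\text{for all distinct }u,v\in H. \tag{4}$$

If (4) fails, then $d(u,v)\le3r_u+r_v$. If $u\succ v$, every demand of $B_v$ is within $3r_u+2r_v\le5r_u$ of $u$. If $v\succ u$, every demand of $B_u$ is within $4r_u+r_v\le5r_v$ of $v$. Both sites are peaks, so in either case the smaller one is redundant by (B). This contradiction proves (4). In particular, the balls of $H$ are pairwise disjoint, and $N_v\cap B(H)=\emptyset$ for all $v\in H$.

*Step 2.* We choose $Q_2\subseteq H$ and $g$ so that $H_2=H\setminus Q_2$ satisfies

$$|D_2\setminus B(H_2)|\le z-2g,\qquad |N_v\cap D_2|\le g\quad\text{for all }v\in H_2. \tag{5}$$

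If $|H|\le2$, take $Q_2=H$ and $g=0$. Then (5) follows from (3).

Otherwise, let $p_1\in H$ maximize $|N_{p_1}\cap D_1|$. Let $p_2\in H\setminus\{p_1\}$ maximize $|(N_{p_2}\cap D_1)\setminus B_{p_1}^3|$, and let $g$ be this second maximum. Take $Q_2=\{p_1,p_2\}$. The second part of (5) follows from the choice of $p_2$. For the first part, note that

$$D_2\setminus B(H_2)=(D_1\setminus B(H))\setminus B^3(Q_2).$$

The sets $N_{p_1}\cap D_1$ and $(N_{p_2}\cap D_1)\setminus B^3_{p_1}$ are disjoint, and each has at least $g$ elements. Both lie in $B^3(Q_2)$, and by (4) both lie in $D_1\setminus B(H)$. Together with (3), this proves (5).

Now apply Lemma 2(ii) to $H_2$, with $s=z-2g$ and $\gamma=2g$. For $H_3=\{v\in H_2:|B_v\cap D_2|>2g\}$, some listed pair $(a',D_3)$ satisfies

$$|D_3\setminus B(H_3)|\le z,\qquad \Phi(a',H_3)\le\Phi(a,H_2). \tag{6}$$

*Step 3.* By (4), (5) and (6), the set $H_3$ is feasible for the minimization in Step 3. So $H'$ exists, and $c_{a'}(H')\le c_{a'}(H_3)$. Put $Q=Q_1\cup Q_2$. Using $c_{a'}\le c_a$, (6) and (3), we obtain

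$$\Phi(a',Q\cup H')\le\Phi(a',H_3)+c_{a'}(Q)\le\Phi(a,H_2)+c_a(Q)=\Phi(a,H\cup Q_1)\le k .$$

*Step 4.* By Lemma 1, the balls of $U$ are pairwise disjoint, $c(U)\le k$, and

$$B^3\big(Q\cup H'\cup T(a')\big)\subseteq B^5(U). \tag{7}$$

All but at most $z$ demands of $D_3$ lie in $B(H')$. It remains to show that $D\setminus D_3\subseteq B^5(U)$.

The demands removed by the two calls of Algorithm 4 lie in $B(T(a'))$. These demands, and those of $B^3(Q_2)$ and $B(Q_1)$, are covered by (7). The only other demands outside $D_3$ are those of $B_{v^*}$, if the second option was taken in Step 1. In case (A), we have $B_{v^*}\subseteq B_p^3$ by (1), and (7) applies. In case (B), all larger sites whose balls meet $B_p$ were deleted, so the pruning keeps $p$. Hence $B_{v^*}\subseteq B_p^5\subseteq B^5(U)$.

Thus $U$ is a 5-packing. □

## 4. q-Coverage k-center problems

In this variant, the $q$ vertices credited to a center must not be centers themselves. The lower bounds are unchanged.

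**Theorem 6.** *Both parts of Theorem 1 hold for the $q$-coverage $k$-center problem.*

**Proof.** See Appendix A. □

In [13], this extra condition raises the factors from 3 to 4 and from $2\beta+1$ to $3\beta+1$. Our solutions meet it at no loss, because their balls are disjoint. We run the same algorithms with $\ell=q+1$.

**Theorem 7.** *Theorems 2–5 hold for the $q$-coverage $k$-center problem.*

**Proof.** Let $R\ge OPT$. The ball of an optimal center contains the center itself and at least $q$ other vertices. So an optimal solution is a cover, and the algorithms of Sections 3.2 and 3.3 return packings as before.

Let $U$ be a $t$-packing. Every center lies in its own ball, and these balls are disjoint. Hence $B_v\cap U=\{v\}$ for each $v\in U$, and $B_v$ contains at least $q$ vertices of $V\setminus U$. So $U$ has value at most $tR$. This transfers Theorems 3–5.

In the proof of Theorem 2, each returned leader lies in an eligible ball that contains no other leader. The remaining vertices of this ball, at least $q$ in number, are non-centers within weighted distance $2\beta R$ of the leader. This transfers Theorem 2. □

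## 5. q-Coverage k-supplier problems

For suppliers, the lower bound 3 already holds in the basic case. This result is due to Lim et al., and it also follows from the reduction in Appendix A.

**Theorem 8** ([13, Section 5]). *For fixed $q\ge0$ and $\varepsilon>0$, the basic $q$-coverage $k$-supplier problem has no $(3-\varepsilon)$-approximation unless $\mathcal P=\mathcal{NP}$.*

We now run the algorithms with the suppliers as sites and with $\ell=\max\{q,1\}$.

**Theorem 9.** *Theorems 3–5 hold for the $q$-coverage $k$-supplier problem.*

**Proof.** Let $R\ge OPT$, and remove from an optimal solution all centers with empty balls. Such centers can occur only when $q=0$. What remains is a cover, so the algorithms of Sections 3.2 and 3.3 return packings as before. Each ball of a $t$-packing contains at least $q$ demands, so the packing is a solution of value at most $tR$. □

Two further properties of the algorithms in Theorems 3–5 hold for all three problems. First, $q$ may depend on the site, since it enters only through the definition of $F$. Second, the returned balls are disjoint, so every center can be given its required clients exclusively. Requiring exclusive clients, as in [1], cannot decrease the optimum, so the same guarantees hold under that requirement.

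## 6. Conclusion

Assuming $\mathcal P\ne\mathcal{NP}$, we have determined the best polynomial-time approximation factor for each of the twelve cases considered by Lim, Rodrigues, Wang and Xu, including its dependence on the weight ratio. For unit costs, the same factors remain optimal when outliers are allowed. With weights, costs and outliers together, and no excess over the budget, the best factor lies between 3 and 5. We leave its value open.

## Appendix A. Proof of Theorems 1, 6 and 8

In *$k$-center with forbidden centers*, we are given a finite metric space $(Y,\delta)$, a non-empty set $A\subseteq Y$ and an integer $k\ge1$. We must choose at most $k$ points of $A$ so as to minimize the largest distance from a point of $Y$ to the chosen set. We use the following result.

> Unless $\mathcal P=\mathcal{NP}$, this problem has no $(3-\varepsilon)$-approximation for any $\varepsilon>0$.

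This is established by the proof of [7, Theorem 4.1] on $k$-center with costs, in which every cost is either 1 or larger than $k$. See also [15], where it is stated in this form and applied to fair $k$-center. We show that an algorithm contradicting Theorem 1, 6 or 8 would give a 2-approximation for this problem.

**Proof.** We try every distance in $Y$ as the value $\rho$ and keep the best solution obtained. So assume that $\rho$ is the optimal radius, attained by $C\subseteq A$.

Let $V=Y\times\{0,\dots,q+1\}$, and call $(x,i)$ a *copy* of $x$. Join distinct vertices $(x,i)$ and $(x',i')$ by an edge if $\delta(x,x')\le\rho$. Let $d$ be the shortest-path distance in this graph, truncated at 3. It is an integer-valued metric. For $t\in\{1,2\}$,

$$d\big((x,i),(x',i')\big)\le t\quad\Longrightarrow\quad\delta(x,x')\le t\rho. \tag{8}$$

Every vertex is within distance 1 of $C\times\{0\}$. Each member of $C\times\{0\}$ has $q+1$ further copies at distance 1, none of which belongs to $C\times\{0\}$. In each instance below, this set is therefore a feasible solution of value at most 1.

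*Weights, for either center problem.* Give weight 1 to the copies of points of $A$, and weight $\beta$ to all other vertices. All costs are 1. An algorithm with factor below $\min\{3,2\beta\}$ returns a set $U$ of at most $k$ centers whose value is below $\min\{3,2\beta\}$. Since $d$ is integer-valued, every vertex is either

- within distance 2 of a center that is a copy of a point of $A$, or
- within distance 1 of a center that is a copy of a point of $Y\setminus A$.

Project $U$ to $Y$, and replace each projected point outside $A$ by a nearest point of $A$. A replacement moves the point by at most $\rho$, since $C\subseteq A$ has radius $\rho$. By (8), every point of $Y$ is within $2\rho$ of the resulting set of at most $k$ points of $A$.

*Costs, for either center problem.* Give cost 1 to the copies of points of $A$, and cost $k+1$ to all other vertices. All weights are 1. An algorithm with factor below 3 returns at most $k$ copies of points of $A$, with value at most 2. By (8), their projection has radius at most $2\rho$.

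*Suppliers.* Take $S=A\times\{0\}$ and $D=V\setminus S$, with unit weights and costs. An algorithm with factor below 3 returns at most $k$ suppliers, with value at most 2. Every $x\in Y$ has the copy $(x,1)$ in $D$, so the projection again has radius at most $2\rho$.

In each case we obtain a 2-approximation for $k$-center with forbidden centers, and hence $\mathcal P=\mathcal{NP}$. □
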